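# Cross-Talk Lets One Sense Carry Another: Sharp Spike Counts for Nonlinear Multisensory Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many spikes each neuron must contribute when a multisensory stimulus is encoded by ideal integrate-and-fire neurons with positive currents and Volterra receptive fields of order $p\ge2$. For periodic stimuli we give one inequality per frequency. If any of them fails, no circuit decodes more than a null set of stimuli and initial states. If all hold strictly and a fastest input channel contains all its harmonics, then for almost every circuit and initial state the exact spike times determine the stimulus, even when pooled without neuron labels. For bounded bandlimited stimuli on the whole time axis, the corresponding firing-rate inequalities are sharp up to the boundary. When they hold strictly, we construct a noncausal circuit whose pooled spike train determines every stimulus whose fastest channel is active in finitely many prescribed bands. Recovery is Lipschitz stable when that activity is persistent. For the audio and video spaces of Lazar and Slutskiy, with broadband audio, the minimum number of quadratic neurons is six. Quadratic circuits without cross-talk need at least 2,358 neurons, and linear circuits at least 4,454.

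## 1 Introduction

The response of a multisensory neuron to two simultaneous stimuli often differs from the sum of its responses to each [1]. It is natural to ask what a circuit gains from this interaction. Lazar and Slutskiy [2] used time encoding machines [3] to show how senses of different dimensions and bandwidths can share one population of spiking neurons. They noted that the processing may include nonlinear cross-talk between senses, and analyzed the linear case. There, the population needs at least one neuron per spatial mode of the stimulus, however fast the neurons fire.

In later work on time encoding, nonlinearity appears as a cost. Volterra circuits were decoded by lifting the stimulus to a tensor space [4]. At second order this takes about $D^2/2$ spikes for a stimulus of dimension $D$. Low-rank methods reduce the count to order $D\log D$ under a restricted isometry hypothesis [5]. Sharper counts are known for linear front ends. Adam, Scholefield and Vetterli [6] treat memoryless mixtures of signals of equal bandwidth, and Venkataramani and Bresler [7] give necessary densities for filter banks. Recent multichannel designs add external analog mixers [8]. Neuron labels are known to be unnecessary when identical neurons encode a single signal [9].

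Here we show that cross-talk can reduce the required population by an unbounded factor, and we find the limit of this reduction. Multiplying a slow sense by a fast one moves it to frequencies that it would otherwise leave unused. If the fastest sense has bandwidth $W$, a circuit of order $p$ can move any frequency by at most $(p-1)W$. This suggests that the firing rates $r_i$ and channel bandwidths $W_c$ must satisfy

$$
\sum_{\text{channels }c}2\min(a,W_c)\ \le\ \sum_{\text{neurons }i}\min\bigl(r_i,\ 2a+2(p-1)W\bigr),\qquad 0\le a\le W. \tag{1}
$$

We prove that, apart from the boundary case, there is no other obstruction as long as the fast sense is active. Theorem 1 treats the periodic model of [2], where almost every circuit attains the discrete form of (1) with a margin of one measurement. Theorem 2 treats the whole time axis with an explicit circuit. In both, the decoder needs neither the initial states nor the identity of the neuron that fired.

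Our dimension counts follow a method used in delay embedding, phase retrieval and unlabeled sensing [10, 11, 12]. Two features require new arguments. Time invariance restricts which inputs can reach each output frequency, and spike times depend on the stimulus and the circuit, so they cannot be assumed generic. We handle the second with Ax's theorem [13]. The explicit circuit adapts heterodyning and transmitted-reference signaling [14], and its converse is in the spirit of mean dimension [15].

## 2 Modeling Sensory Stimuli, their Cross-Talk and Encoding

Consider $N$ ideal integrate-and-fire (IAF) neurons. We absorb the bias into the current $v_i$ and normalize the product of capacitance and threshold to one. With initial state $\varphi_i\in\mathbb R$, the accumulated charge is

$$
\theta_i(t)=\varphi_i+\int_0^t v_i(s)\,ds .
$$

The neuron fires whenever $\theta_i$ reaches a new integer. If $v_i$ is bounded below by a positive constant, its spike times are the unique solutions of

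$$
\theta_i(t_{ik})=k,\qquad k\in\mathbb Z. \tag{2}
$$

We write $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and measure frequency in cycles per unit time.

### 2.1 Modeling the Senses

After expansion in a real spatial basis, a sense with $P$ spatial modes becomes $P$ real functions of time. A multisensory stimulus is therefore a list of *channels* $u=(u_1,\dots,u_d)$. Channel 1 has the largest bandwidth and is called the *carrier*.

**Definition 1.** Given orders $L_c\ge0$ with $L=L_1=\max_cL_c\ge1$, the space $\mathcal U$ consists of the real stimuli
$$u_c(t)=\sum_{|l|\le L_c}u_{cl}\,e(lt).$$
The carrier is *broadband* if $u_{1l}\ne0$ for $l=1,\dots,L$.

**Definition 2.** Given bandwidths $W_c>0$ with $W=W_1=\max_cW_c$, the class $\mathcal B$ consists of the real continuous stimuli on $\mathbb R$ for which $|u_c|\le1$ and the distributional spectrum of $u_c$ lies in $[-W_c,W_c]$. For a finite family $\mathcal J$ of nonempty open intervals in $(0,W)$, a stimulus is *$\mathcal J$-active* if the spectrum of $u_1$ meets each of them.

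We write $\|\cdot\|$ for the supremum over time and channels. Bounded bandlimited functions are entire, and $\mathcal B$ is compact under locally uniform convergence.

### 2.2 Modeling Cross-Talk

**Definition 3.** A *circuit of order $p$* produces the currents
$$
v_i^u(t)=b_i+\sum_{q=1}^p\ \sum_{c_1,\dots,c_q}\int_{\mathbb R^q}h^i_{c_1\dots c_q}(s)\,u_{c_1}(t-s_1)\cdots u_{c_q}(t-s_q)\,ds
$$
with real integrable kernels. It is *additive*, or free of cross-talk, if no term involves two different senses.

On $\mathcal U$, such a current has the form $v_i^u(t)=F_i(u(\cdot+t))$, where $F_i$ is a real polynomial of degree at most $p$. Every such polynomial arises from causal kernels supported in unit cubes. "Almost every circuit" refers to Lebesgue measure on the coefficients of $F=(F_1,\dots,F_N)$.

## 3 Multisensory Decoding of Periodic Stimuli

A *record* $(t_{ik})_{(i,k)\in\mathcal A}$ contains $n_i+1\ge1$ spikes of neuron $i$, not necessarily consecutive. Let $\nu=|\mathcal A|$. Call $w\in\mathcal U$ *consistent* with the record if there are initial states $\psi\in\mathbb R^N$ and an injective relabeling $(i,k)\mapsto(j,k')\in\{1,\dots,N\}\times\mathbb Z$ such that

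$$
\psi_j+\int_0^{t_{ik}}v_j^w(s)\,ds=k',\qquad (i,k)\in\mathcal A. \tag{3}
$$

Any stimulus whose pooled spike train contains the recorded spikes is consistent. Put $R=(p-1)L$ and

$$
D(a)=\sum_{c=1}^d\bigl(2\min(a,L_c)+1\bigr),\qquad C(K)=\sum_{i=1}^N\min(n_i,K).
$$

Thus $D(L)=\dim\mathcal U$. Define the *margin*

$$
\sigma=\min_{a=0,\dots,L}\bigl[C(2a+2R+1)-D(a)\bigr].
$$

**Theorem 1. (Spike counts for circuits with cross-talk)** *Let $p\ge2$ and fix $\mathcal A$.*

*(a) Suppose $\sigma\ge1$, and let $u\in\mathcal U$ have a broadband carrier. For almost every circuit of order $p$ whose currents on $u$ are positive, and almost every $\varphi$, the only stimulus in $\mathcal U$ consistent with the record is $u$.*

*(b) If $\sigma=0$, then under the same conditions at most countably many stimuli are consistent with the record.*

*(c) Suppose $\sigma<0$. For every circuit of order $p$ and every Borel decoder, even one given the labels $(i,k)$, the pairs $(u,\varphi)$ with positive currents for which the decoder returns $u$ form a null set.*

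**Proof:** We use three facts about semialgebraic sets [16], with $\dim\emptyset=-\infty$.

- If all fibers of a semialgebraic map have dimension at most $k$, the dimension of its domain exceeds that of its image by at most $k$.
- If $S\subset X\times Y$ and $\dim S\le\dim Y+k$, the points of $Y$ whose fiber has dimension greater than $k$ form a set of dimension less than $\dim Y$.
- Taking the Zariski closure preserves dimension.

In Steps 1–4 we fix $u$, assume $\sigma\ge0$, and put $\sigma_0=\min(\sigma,1)$.

*Step 1. Stimuli that resemble $u$ at many output frequencies.* The *weight* of a monomial in the variables $w_{cl}$ is the sum of its frequency indices $l$. For $|l|\le pL$, let $m_l(w)$ be the vector of all monomials of weight $l$ and degree at most $p$.

Write $z_k=w_{1k}$ for $0<|k|\le L$, and $z_0=1$. For each $|n|\le R$, choose a monomial $\mu_n$ in the $z_k$ of weight $n$ and degree at most $p-1$. These monomials are nonzero at $u$. It follows that $m_l(u)\ne0$ for all $|l|\le pL$.

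Let $\Gamma\subset\mathbb C\setminus\{0\}$ be finite and closed under conjugation. Set
$$
\Lambda(w)=\{l:\ |l|\le pL,\ m_l(w)\notin\Gamma\, m_l(u)\},\qquad X_\Lambda=\{w\in\mathcal U:\Lambda(w)=\Lambda\}.
$$
The set $\Lambda(w)$ is symmetric about zero. If $l\notin\Lambda$, each monomial of weight $l$ and degree at most $p$ takes finitely many values on $X_\Lambda$. These values are nonzero if the monomial is nonzero at $u$. In particular, $X_\emptyset$ is finite. We claim that

$$
\dim X_\Lambda\le C(|\Lambda|)-\sigma_0\qquad\text{for }\Lambda\ne\emptyset. \tag{4}
$$

If $|\Lambda|=2pL+1$, or if every $n_i\le|\Lambda|$, then $C(|\Lambda|)\ge C(2pL+1)\ge\dim\mathcal U+\sigma_0$, and (4) holds. Otherwise some $n_i$ exceeds $|\Lambda|$, so

$$
C(|\Lambda|)\ge C(K)+|\Lambda|-K,\qquad 0\le K\le|\Lambda|, \tag{5}
$$

and there is a least $l_0\in\{0,\dots,pL\}$ outside $\Lambda$.

Suppose $0\le k\le L$ and $|l_0-k|\le R$. The monomial $z_k\mu_{l_0-k}$ does not vanish on $X_\Lambda$, so neither does $\mu_{l_0-k}$. Moreover, $w_{ck}\mu_{l_0-k}$ takes finitely many values. Hence, for such $k$,

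$$
(z_1,\dots,z_L)\text{ determines every }w_{ck}\text{ up to finitely many choices.} \tag{6}
$$

If $l_0\le R$, then (6) applies to all $k$, because $L\le R$. It remains to count the freedom in the $z_k$, and $z_k$ takes finitely many values unless $k\in\Lambda$. If $0\in\Lambda$, this gives $\dim X_\Lambda\le|\Lambda|-1$. If $0\notin\Lambda$, each $|z_k|^2$ also takes finitely many values, so $\dim X_\Lambda\le|\Lambda|/2\le|\Lambda|-1$. In both cases (5) with $K=0$ gives (4).

If $l_0=R+a+1$ with $0\le a<L$, then (6) applies to all $k>a$. The coefficients of frequency at most $a$ contribute at most $D(a)$ dimensions. For $a<k\le L$ with $k+R\notin\Lambda$, the monomial $z_kz_L^{p-1}$ takes finitely many nonzero values. This leaves finitely many choices for $z_L$ if $k=L$, and for $z_k$ given $z_L$ otherwise. With $K=2a+2R+1$, we obtain
$$
\dim X_\Lambda\le D(a)+2\,\#\{k:a<k\le L,\ k+R\in\Lambda\}=D(a)+|\Lambda|-K.
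$$
Since $D(a)\le C(K)-\sigma_0$, (5) again gives (4).

*Step 2. Stimuli that reproduce entire currents.* Take $J\subset\{1,\dots,N\}$, an injection $\iota:J\to\{1,\dots,N\}$, and nonzero rationals $\rho_j$, $j\in J$. Let
$$
Y=\{w\in\mathcal U\setminus\{u\}:\ v_j^w\equiv\rho_j\,v^u_{\iota(j)}\ \text{ for all }j\in J\}.
$$
We claim that, for almost every $F$,

$$
\dim Y\le\sum_{i\notin\iota(J)}n_i-\sigma_0. \tag{7}
$$

There are countably many triples $(J,\iota,\rho)$, so the claim will hold for all of them simultaneously.

Define an $N\times N$ matrix by $M\mathbf e_j=\rho_j\mathbf e_{\iota(j)}$ for $j\in J$ and $M\mathbf e_j=0$ otherwise. Apply Step 1 with $\Gamma$ equal to its set of nonzero eigenvalues.

For fixed $w$, the map $F\mapsto(v_j^w-\rho_jv^u_{\iota(j)})_{j\in J}$ is linear. Its complexification is the direct sum over $|l|\le pL$ of the maps
$$
(h_{il})_{i=1}^N\longmapsto\bigl(h_{jl}\cdot m_l(w)-\rho_j\,h_{\iota(j)l}\cdot m_l(u)\bigr)_{j\in J},
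$$
where $h_{il}$ lists the coefficients of weight $l$ in $F_i$. If the $l$th map is not onto, some $\lambda\ne0$ supported on $J$ satisfies
$$
\lambda\otimes m_l(w)=M\lambda\otimes m_l(u).
$$
The right side is nonzero, since $\iota$ is injective. Thus $M\lambda=\gamma\lambda$ and $m_l(w)=\gamma m_l(u)$ for some $\gamma\ne0$, which means $l\notin\Lambda(w)$.

Each $w\in X_\Lambda$ therefore imposes at least $|J||\Lambda|$ independent linear conditions on $F$. For $\Lambda\ne\emptyset$ and almost every $F$, (4) yields
$$
\dim(Y\cap X_\Lambda)\le C(|\Lambda|)-\sigma_0-|J||\Lambda|\le\sum_{i\notin\iota(J)}n_i-\sigma_0.
$$

If $J=\emptyset$, then $\Gamma$ and $X_\emptyset$ are empty. Otherwise pick $j\in J$. If $v_j^w\equiv\rho_jv^u_{\iota(j)}$ held for every $F$, constant polynomials would force $\iota(j)=j$ and $\rho_j=1$. Linear polynomials would then force $w=u$. Hence, for almost every $F$, the set $Y$ misses the finite set $X_\emptyset$. This proves (7).

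*Step 3. The spike times satisfy no hidden algebraic relation.* Write
$$
\int_0^tv_i^w=r_i^wt+G_i^w(t),
$$
where $G_i^w$ is a trigonometric polynomial vanishing at zero. We omit the superscript when $w=u$. For almost every $F$, the $r_i$ are irrational and the functions $G_i/r_i$ are nonzero and pairwise distinct. Fix such an $F$ that also satisfies (7) and has positive currents on $u$.

We claim that the analytic functions $\varphi_i$ and $\zeta_{ik}=e(t_{ik})$ of $\varphi\in\mathbb R^N$ are algebraically independent over $\mathbb C$. Different neurons involve different variables, so it suffices to treat one neuron. We drop its index.

Ax's theorem [13] states the following. If $y_1,\dots,y_n$ are holomorphic germs in one variable and no nontrivial integer combination of them is constant, then $\mathbb C(y_1,\dots,y_n,\exp y_1,\dots,\exp y_n)$ has transcendence degree at least $n+1$ over $\mathbb C$.

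Let $\tau$ be the inverse of $\Theta(t)=rt+G(t)$, so that $t_k=\tau(k-\varphi)$. We have $\tau(y)=y/r+g(y)$, with $g$ real analytic and $r$-periodic. Suppose $\sum_k a_kt_k$ is constant, with integers $a_k$ not all zero. Boundedness of $g$ gives $\sum_ka_k=0$. Comparing Fourier coefficients then gives
$$
\widehat g(n)\sum_ka_k\,e(nk/r)=0,\qquad n\ne0.
$$
The points $e(n/r)$ are distinct, so the sum vanishes for only finitely many $n$. Thus $g$ is a trigonometric polynomial and $\tau$ is entire. The identity $\Theta\circ\tau=\mathrm{id}$ makes $\tau$ injective on $\mathbb C$, and hence affine. This contradicts $G\ne0$.

Ax's theorem therefore applies to $y_k=2\pi\sqrt{-1}\,t_k$. From now on we regard trigonometric polynomials as Laurent polynomials in $\zeta=e(t)$. Equation (2) becomes

$$
t_k=\frac{k-\varphi-G(\zeta_k)}{r}. \tag{8}
$$

For $n$ spikes, the field generated by the $n+1$ functions $\varphi,\zeta_k$ contains the $t_k$. It thus has transcendence degree $n+1$, which proves the claim.

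*Step 4. Proof of (a) and (b).* Fix one of the countably many relabelings. By (8), condition (3) reads

$$
\psi_j+\frac{r_j^w}{r_i}\bigl(k-\varphi_i-G_i(\zeta_{ik})\bigr)+G_j^w(\zeta_{ik})=k'. \tag{9}
$$

For the moment, let the $\zeta_{ik}$ range freely over the unit circle $\mathbb T$. Let $S$ be the semialgebraic set of $(\varphi,\zeta,w,\psi)$ with $w\ne u$ that satisfy all equations (9). We show that $\dim S\le N+\nu-\sigma_0$.

Call a spike *locked* at $(\varphi,w,\psi)$ if its equation holds identically in $\zeta_{ik}$. Evaluating at $\zeta_{ik}=1$ shows that this is equivalent to

$$
\psi_j+\frac{r_j^w}{r_i}(k-\varphi_i)=k',\qquad G_j^w=\frac{r_j^w}{r_i}\,G_i. \tag{10}
$$

Fix $\varphi$ and $A\subset\mathcal A$. Let $Z_A$ be the set of $(w,\psi)$, $w\ne u$, whose locked spikes are exactly those in $A$, and suppose it is nonempty. Let $J_1$ be the set of neurons to which the relabeling assigns exactly one spike of $A$. Let $J_2$ be the set of those assigned at least two.

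Consider two locked spikes assigned to $j\in J_2$. Their new levels $k'$ differ, so (10) forces $r_j^w\ne0$. Since the $G_i/r_i$ are distinct, both spikes come from the same neuron $\iota(j)$. Subtracting their first equations in (10) shows that $\rho_j=r_j^w/r_{\iota(j)}$ is a nonzero rational determined by $A$ and the relabeling. The second equation gives $v_j^w\equiv\rho_jv^u_{\iota(j)}$.

Let $I=\iota(J_2)$, and apply (7) to a subset of $J_2$ that $\iota$ maps bijectively onto $I$. By (10), $w$ determines $\psi_j$ for each $j\in J_1\cup J_2$. Hence
$$
\begin{aligned}
\dim Z_A&\le\sum_{i\notin I}n_i-\sigma_0+N-|J_1|-|J_2|\\
&\le\sum_{i\notin I}(n_i+1)-|J_1|-\sigma_0\ \le\ \nu-|A|-\sigma_0.
\end{aligned}
$$
The last inequality holds because at most $|J_1|$ locked spikes come from neurons outside $I$.

Given $(\varphi,w,\psi)$, each unlocked $\zeta_{ik}$ has finitely many possible values. The locked ones contribute $|A|$ dimensions, and $\varphi$ contributes $N$. Thus $\dim S\le N+\nu-\sigma_0$.

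Consequently, outside a lower-dimensional subset of $\mathbb R^N\times\mathbb T^\nu$, the fiber of $S$ over $(\varphi,\zeta)$ is empty if $\sigma_0=1$ and finite if $\sigma_0=0$. Substituting $\bar\zeta=1/\zeta$ and clearing denominators, we find a nonzero polynomial $Q(\varphi,\zeta)$ that vanishes on the exceptional subset. By Step 3, $Q(\varphi,\zeta(\varphi))$ is a nonzero analytic function on $\mathbb R^N$, so its zero set is null. Taking the union over relabelings proves (a) and (b).

*Step 5. Proof of (c).* On the open set where the currents are positive, the map from $(u,\varphi)$ to the labeled record is analytic. Its differential is
$$
\dot t_{ik}=-\dot\theta_i(t_{ik})/v_i^u(t_{ik}).
$$
Choose $a$ with $D(a)>C(K)$, where $K=2a+2R+1$. Vary $\varphi$ and the coefficients of $u$ of frequency at most $a$. Then $\dot v_i$ has order at most $a+R$, so $\dot\theta_i$ lies in a space of dimension $K+1$. These variations form a space of dimension $D(a)+N$, while their image has dimension at most
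$$
\sum_i\min(n_i+1,K+1)=C(K)+N.
$$
The differential is therefore nowhere injective.

By analyticity, its rank is locally constant off a null set. There the map is a projection with fibers of positive dimension, in suitable local coordinates. The stimulus and labeled record determine $\varphi$, so a decoder succeeds on at most one point of each fiber. Fubini's theorem completes the proof. ∎

**Remark 1.** There are countably many index sets $\mathcal A$, so part (a) holds for all of them at once. Spikes may be lost in any pattern, provided the surviving record has positive margin. If every $n_i\le2R+1$, this reduces to $\sum_in_i>\dim\mathcal U$.

**Corollary 1. (Population size)** *For $p\ge2$, let*
$$
N_p=\max_{0\le a\le L}\frac{D(a)}{2a+2(p-1)L+1}.
$$
*If $N>N_p$, Theorem 1(a) applies to all records with sufficiently many spikes per neuron. The conclusion of Theorem 1(c) holds for every finite $\mathcal A$ in each of these cases:*

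1. *$N<N_p$.*
2. *The circuit is additive, and some sense with $P$ channels of order $L'$ has $N<P(2L'+1)/(2pL'+1)$.*
3. *The circuit is linear and $N<d$.*

**Proof:** We have $C(K)\le NK$, with equality once all $n_i\ge K$. This gives the first assertion and case 1. For case 2, repeat Step 5 varying only $\varphi$ and the given sense. Then $\dot v_i$ has order at most $pL'$. For case 3, vary only $\varphi$ and the $d$ constant coefficients. Then $\dot v_i$ is constant. ∎

## 4 Multisensory Decoding on the Whole Time Axis

We now consider stimuli in $\mathcal B$. Given $r_1,\dots,r_N>0$, a circuit *meets the rates* $(r_i)$ if its currents are positive on $\mathcal B$ and
$$
\sup_{u\in\mathcal B}\int_0^Tv_i^u\le r_iT+o(T),\qquad T\to\infty.
$$
By compactness and shift invariance, its currents then have a uniform positive lower bound. In this section we put $R=(p-1)W$ and
$$
D(a)=\sum_c2\min(a,W_c),\qquad C(K)=\sum_i\min(r_i,K),
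$$
$$
\sigma=\min_{0\le a\le W}\bigl[C(2a+2R)-D(a)\bigr].
$$
Thus (1) says that $\sigma\ge0$.

**Theorem 2. (Firing rates for circuits with cross-talk)** *Let $p\ge2$.*

*(a) If $\sigma>0$, there are a finite family $\mathcal J$ and a circuit of order $p$, with Schwartz kernels and meeting the rates $(r_i)$, such that the following holds for all initial states. The pooled spike train of a $\mathcal J$-active stimulus is produced by no other stimulus in $\mathcal B$.*

*(b) For this circuit there are bandpass-filtered copies $z_1,\dots,z_q$ of $u_1$, one for each interval in $\mathcal J$, with the following property. Suppose every $|z_s|$ reaches $\eta>0$ in every time interval of length $T$. Let $\tilde u\in\mathcal B$, with any initial states. If each spike produced by $u$ lies within $\delta$ of a spike produced by $\tilde u$, from any neuron, then*
$$
\|u-\tilde u\|\le K\delta,
$$
*where $K$ depends only on the circuit, $\eta$ and $T$.*

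*(c) If $\sigma<0$, then for every finite family $\mathcal J$ and every circuit of order $p$ meeting the rates $(r_i)$, two distinct $\mathcal J$-active stimuli produce identical labeled spike trains from suitable initial states.*

**Proof:** We use two inequalities for bounded functions with spectrum in a fixed interval $[-B,B]$. First, suppose a separated set $\mathcal S$ has at least $n>2BT_0$ points in every half-open interval of length $T_0$. Then

$$
\|y\|\le K\sup_{\mathcal S}|y|. \tag{11}
$$

Second, suppose $|z|$ has a given upper bound and reaches $\eta$ in every interval of length $T$. Then

$$
\|y\|\le K\|yz\|. \tag{12}
$$

The constants depend only on the stated numerical parameters and, in (11), the separation. Both follow from Beurling's compactness argument [17]. If either failed, we could normalize counterexamples to $\|y\|=1$, translate them so that $|y(0)|\ge1/2$, and pass to a limit. For (11), the limit would have real zeros of lower density greater than $2B$, contradicting Jensen's formula. For (12), two nonzero entire functions would have product zero.

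*Step 1. Assigning input bands to output slots.* Assume $\sigma>0$. Lower the $r_i$ slightly so that their pairwise ratios are irrational and $\sigma$ remains positive. Choose $\varepsilon\in(0,1/2)$ with
$$
\frac{C(2a+2R)}{1+2\varepsilon}-D(a)\ge\frac\sigma2,\qquad 0\le a\le W.
$$
Choose $\Delta>0$ so small that $\sigma/(4\Delta)\ge2N+2d$ and $\Delta'=(1+2\varepsilon)\Delta\le\min_ir_i/2$.

Let $\chi$ be real, smooth and even, with support in $|f|\le(1+\varepsilon)/2$ and $\sum_k\chi(f-k)=1$. For $0\le k\le\lceil W_c/\Delta\rceil$, let the *band* $y_{ck}$ be the output of the filter $\chi(f/\Delta-k)$ applied to $u_c$. Then

$$
u_c=y_{c0}+2\operatorname{Re}\sum_{k\ge1}y_{ck}. \tag{13}
$$

A *slot* of neuron $i$ is an open frequency interval of length $\Delta'$ centered at $l\Delta'$, where $l\ge1$ and $(l+1)\Delta'\le r_i/2$. Allow $y_{ck}$ to use this slot if $l\Delta'\le k\Delta+R$.

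With $a=\min(k\Delta,W)$, there are at most $D(a)/(2\Delta)+2d$ bands of index at most $k$. A band of index $k$ may use at least $C(2a+2R)/(2\Delta')-2N$ slots. By the choice of $\Delta$, the second number is at least the first. Proceeding in order of increasing $k$, we can give every band its own slot. The required shift $x=l\Delta'-k\Delta$ satisfies
$$
-R\le-W<x\le R.
$$

*Step 2. Using the carrier to perform the shifts.* Put $\beta=\varepsilon\Delta/(4p)$. Choose
$$
0=f_0<f_1<\dots<f_q<W
$$
so that the gaps $f_s-f_{s-1}$ are pairwise distinct and less than $\beta$, and $W-f_q<\beta$. Choose $0<\omega<\beta$ so small that:

- the intervals $J_s=(f_s-\omega,f_s+\omega)$, $1\le s\le q$, lie in $(0,W)$;
- the closed intervals of radius $2\omega$ about the gaps are disjoint and lie in $(0,\Delta'/2)$.

Let $\mathcal J=\{J_1,\dots,J_q\}$. Define the *pilot* $z_s$ by filtering $u_1$ with a smooth frequency response that is positive on $J_s$ and zero elsewhere. Set $z_0=1$. For an active stimulus, no pilot vanishes identically.

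For a band with shift $x$, choose $s\ge1$ with $\bigl|f_s-|x|/(p-1)\bigr|<\beta$. Put $Z_{ck}=z_s^{p-1}$ if $x\ge0$, and $Z_{ck}=\bar z_s^{\,p-1}$ otherwise. Its spectrum lies within $(p-1)(\beta+\omega)<\varepsilon\Delta/2$ of $x$. Hence the spectrum of $y_{ck}Z_{ck}$ lies inside the assigned slot. For a small gain $\kappa>0$, define

$$
v_i=r_i+\kappa\operatorname{Re}\Bigl(\sum_{(c,k)\text{ assigned to }i}y_{ck}Z_{ck}\ +\ \mathbf 1_{\{i=1\}}\sum_{s=1}^qz_s\bar z_{s-1}\Bigr). \tag{14}
$$

This is a circuit of order $p$ with Schwartz kernels. The products in (14) occupy disjoint compact subintervals of $(0,B_i]$, where $B_i=(r_i-\Delta')/2$. Each can therefore be extracted from $v_i$ by a Schwartz filter. Since they avoid frequency zero, we may redefine the constant $\varphi_i$ and write
$$
\theta_i(t)=r_it+\varphi_i+G_i(t),\qquad \|G_i\|+\|G_i'\|=O(\kappa),
$$
where $G_i$ has spectrum in $[-B_i,B_i]$. The implied constant is uniform over $\mathcal B$. For small $\kappa$ we have $r_i/2\le v_i\le2r_i$, and the circuit meets the rates.

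*Step 3. Recovering the currents without labels.* Fix an integer $Q$ such that
$$
\frac{Q-N+1}{Q+1}\,r_i>2B_i\qquad\text{for all }i.
$$
Suppose each spike of $u$ lies within $\delta\le\kappa$ of a spike of $\tilde u$. We mark quantities belonging to $\tilde u$ with a tilde. Call $t_{ik}$ *ambiguous* if it lies within $\kappa$ of a spike produced by $\tilde u$ in some neuron $j\ne i$. Since $t_{ik}=(k-\varphi_i)/r_i+O(\kappa)$, this implies
$$
\operatorname{dist}\Bigl(\frac{r_j}{r_i}(k-\varphi_i)+\tilde\varphi_j,\ \mathbb Z\Bigr)=O(\kappa).
$$
If $k$ and $k'$ are both ambiguous because of $j$, then $(k-k')r_j/r_i$ lies within $O(\kappa)$ of an integer. The ratio is irrational, so for small $\kappa$ this forces $k=k'$ or $|k-k'|\ge Q$. The choice of $\kappa$ is independent of the stimuli and initial states. Thus at most $N-1$ of any $Q$ consecutive spikes of neuron $i$ are ambiguous.

For small $\kappa$, each half-open interval of length $(Q+1)/r_i$ contains at least $Q$ spikes of neuron $i$. These spikes are separated by at least $1/(2r_i)$. The unambiguous ones therefore satisfy the hypothesis of (11) with $B=B_i$.

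At an unambiguous spike, the nearby spike of $\tilde u$ belongs to neuron $i$. There $\theta_i-\tilde\theta_i$ is within $2r_i\delta$ of an integer. This function has oscillation $O(\kappa)$, so for small $\kappa$ the integer is the same at every such spike. Subtracting it and applying (11), followed by Bernstein's inequality, gives

$$
\|v_i-\tilde v_i\|\le K\delta. \tag{15}
$$

We now fix $\kappa$ to satisfy all the preceding requirements.

*Step 4. Proof of (a) and (b).* If the pooled trains agree, (15) with $\delta=0$ shows that every product in (14) agrees. Starting from $z_0=1$ and dividing by nonzero analytic functions, we recover $z_1,\dots,z_q$ successively. We then recover every $y_{ck}$, and finally $u$ by (13). This proves (a).

For (b), first let $\delta\le\kappa$. Corresponding products then differ by $O(\delta)$. Use the identity
$$
(y-\tilde y)z=(yz-\tilde y\tilde z)-\tilde y(z-\tilde z)
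$$
together with (12). Applied successively to $(y,z)=(z_s,\bar z_{s-1})$, it gives $\|z_s-\tilde z_s\|=O(\delta)$. Applied to $(y_{ck},Z_{ck})$, it gives $\|y_{ck}-\tilde y_{ck}\|=O(\delta)$. Equation (13) yields the estimate. If $\delta>\kappa$, then $\|u-\tilde u\|\le2\le2\delta/\kappa$.

*Step 5. Proof of (c).* Choose $a$ with $D(a)>C(2a+2R)$, so that $a>0$. Let $u^*$ have as its carrier a sum of nonzero tones, one in each interval of $\mathcal J$. Take its other channels to be zero and scale it so that $\|u^*\|\le1/2$.

Fix a small $\varepsilon>0$. For each channel, choose finitely many disjoint closed intervals in $(0,\min(a,W_c))$ that avoid the tones and have total length at least $\min(a,W_c)-\varepsilon$. Take $\chi$ as in Step 1 for this $\varepsilon$, and let $g$ be its inverse Fourier transform. Then $g(0)=1$, and $g$ vanishes at the other integers.

For a chosen interval with center $f$ and length $(1+\varepsilon)\lambda$, consider the functions
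$$
\operatorname{Re}\sum_{0\le n\le\lambda T}x_n\,e(ft)\,g(\lambda t-n),\qquad x_n\in\mathbb C,
$$
in the corresponding channel. Let $E_T$ be the real space spanned by these functions over all intervals and channels.

Filtering out one interval and evaluating at $n/\lambda$ shows that each coefficient of $w\in E_T$ is $O(\|w\|)$, uniformly in $T$. This has two consequences. First,
$$
\dim E_T\ge T\,\frac{D(a)-2d\varepsilon}{1+\varepsilon}.
$$
Second, since $g$ decays rapidly, if $\|w\|=1/2$ then some channel of $w$ has modulus at least $1/4$ at a point within a bounded distance of $[0,T]$.

For $w\in E_T$ with $\|w\|=1/2$, drive the circuit with $u^*+w$, taking $\theta_i(-\varepsilon T)=0$. Collect the following data.

- If $r_i\le2a+2R$, take the first $\lceil(r_i+\varepsilon)(1+2\varepsilon)T\rceil$ spike times of neuron $i$ after $-\varepsilon T$. For large $T$, these include all its spikes in $(-\varepsilon T,(1+\varepsilon)T]$.
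- Otherwise, take the values of $v_i$ at the points of $(2a+2R+\varepsilon)^{-1}\mathbb Z$ in that interval.

The data depend continuously on $w$. Their number is at most
$$
\bigl(C(2a+2R)+N\varepsilon\bigr)(1+2\varepsilon)T+N,
$$
which is less than $\dim E_T$ for small $\varepsilon$ and large $T$. The Borsuk–Ulam theorem gives $w_T$ of norm $1/2$ for which $u^*+w_T$ and $u^*-w_T$ have the same data.

Translate the point at which $w_T$ has modulus at least $1/4$ to the origin. The translated observation intervals exhaust $\mathbb R$. Along a subsequence, the stimuli, the charges modulo one and the grids converge. The limiting stimuli are $u^\infty\pm w\in\mathcal B$ with $w\ne0$. Here $u^\infty$ has the same tones as $u^*$ up to phase, and the spectrum of $w$ avoids them. Both stimuli are therefore active.

Neurons of the first kind have identical limiting spike trains, because their currents are uniformly bounded below. For a neuron of the second kind, each term in the difference of the two currents contains a factor from $w$. That difference has spectrum in $[-a-R,a+R]$ and vanishes on a grid of density greater than $2a+2R$. It is zero by (11). Giving these neurons equal initial states makes all spike trains identical. ∎

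**Remark 2.** When labels are available, the circuit (14) has a direct decoder. Recover each current by linear irregular sampling, separate the products by filtering, divide by the pilots, and apply (13). The circuit is time invariant, since the stimulus supplies all of its oscillators.

## 5 Examples

**One neuron for two senses.** Take a slow sense with $P$ channels of bandwidth $W'$ and a fast sense with one channel of bandwidth $W>PW'$. For $N=1$ and $p=2$, inequality (1) is strict whenever
$$
r_1>2PW'+2W.
$$
Thus one quadratic neuron encodes both senses, for all active stimuli, at any firing rate above their combined Nyquist rate. In the periodic model, Corollary 1 shows that one quadratic neuron suffices once $2L>P(2L'+1)$. An additive quadratic circuit needs at least $P/2$ neurons, so the gain from cross-talk is unbounded.

**Audio and video.** The decoding experiment in [2, Fig. 4] uses video with spatial orders 30 and 36 and temporal order 4. Its audio has order 4,000, and the period is one second. There are $61\cdot73=4{,}453$ video channels, so
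$$
D(4)=40{,}086,\qquad \dim\mathcal U=48{,}078.
$$
Corollary 1 gives the following population sizes. Sufficiency is meant as in Theorem 1(a), with broadband audio.

| Circuit | Minimum number of neurons |
|---|---|
| Linear | at least 4,454 |
| Order 2, no cross-talk | at least 2,358 |
| Order 2, with cross-talk | exactly 6 |
| Order 7, with cross-talk | exactly 1 |

Five quadratic neurons fail because $5\cdot8{,}009<40{,}086$. Six succeed with $n_1=8{,}014$ and $n_2=\dots=n_6=8{,}013$, a total of 48,085 spikes. Linear decoding of the lifted stimulus would require more than $10^9$.

The saving persists at lower firing rates. By Remark 1, 481 quadratic neurons contributing 101 spikes each are enough.

Some assumption on the carrier is essential. If the audio is silent, a quadratic circuit acts on the video alone and again needs at least 2,358 neurons. In the six-neuron circuit, the presence of sound is what makes the video decodable.

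## 6 Conclusion

For ideal IAF neurons with positive currents and Volterra receptive fields of any order $p\ge2$, we found the spike counts and firing rates that permit multisensory decoding with an active carrier, apart from the boundary cases. Cross-talk lets a fast sense carry a slow one. The population can then be far smaller than the number of input channels, and discarding neuron labels does not move the threshold.

Theorem 1 concerns uniqueness from exact spike times and supplies no efficient algorithm for a generic circuit. Theorem 2 supplies an explicit, stable construction, but its kernels are noncausal and its stability constant is not quantified. The trade-off between population size, delay and noise remains open.
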